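\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator\Supp{supp}
\newcommand{\Next}{N_{\mathrm{ext}}}
\newcommand{\Nirr}{N_{\mathrm{irr}}}

\begin{document}

\title{Counting extremal copositive matrices with minimal zero supports of cardinality two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Up to diagonal scaling, the copositive cone ${\cal C}^n$ has finitely many extremal elements whose minimal zero supports all have cardinality two. We show that their number lies between $6^{n^2/16-O(n)}$ and $2^{n^2/6+o(n^2)}$, and that almost none of them generates an exposed ray. Apart from an exponentially small fraction, they have quadratically many vanishing entries, and every exposed face containing one of them has dimension of order $n^2$. If extremality is weakened to irreducibility with respect to the nonnegative cone, then the number of possible minimal zero support sets is $3^{n^2/8+o(n^2)}$.
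\end{abstract}

\section{Introduction}

The \emph{copositive cone} ${\cal C}^n$ consists of the real symmetric $n \times n$ matrices $A$ whose quadratic form is nonnegative on $\mathbb R_+^n$; see \cite{Duer10} for its use in optimization. A non-zero $A \in {\cal C}^n$ is \emph{extremal} if it spans a one-dimensional face of the cone. It is \emph{irreducible} (with respect to the nonnegative cone) if $A - N \notin {\cal C}^n$ for every non-zero symmetric $N$ with nonnegative entries \cite{DDGH13}. A face is \emph{exposed} if it is the set of points of ${\cal C}^n$ at which some linear functional, nonnegative on ${\cal C}^n$, vanishes. Dickinson \cite{Dickinson11} showed that for $n \geq 2$ the matrices with a single non-zero entry span extreme rays which are not exposed; see \cite{NL24} for an extension to symmetric cones.

A \emph{zero} of $A \in {\cal C}^n$ is a vector $u \in \mathbb R_+^n \setminus \{0\}$ with $u^TAu = 0$. It is \emph{minimal} if its support $\Supp u = \{ i \mid u_i > 0 \}$ is inclusion-minimal among the supports of zeros \cite{Hildebrand14}. Let ${\cal E}^n$ be the set of symmetric $n \times n$ matrices with unit diagonal and entries in $\{-1,0,1\}$. Hildebrand \cite{Hildebrand17} proved that the extremal matrices with minimal zero supports of cardinality two are the diagonal scalings of the extremal members of ${\cal E}^n$. These had been characterized by Hoffman and Pereira \cite{HP73}, following work on $\pm1$ matrices in \cite{Baston69,HH69}. Sum-of-squares certificates for them were recently given in \cite{BV26}.

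In particular, the number $\Next(n)$ of such matrices, up to scaling, is finite. We ask how large it is and what a typical such matrix looks like. To our knowledge this has not been considered, but two bounds follow from known results. An extremal member of ${\cal E}^n$ is determined by the triangle-free graph of its negative entries, so $\Next(n) \leq 2^{n^2/4+o(n^2)}$ by \cite{EKR76}. The extremal $\pm1$ matrices correspond to the maximal triangle-free graphs, of which there are $2^{n^2/8+o(n^2)}$ by a theorem of Balogh and Pet\v{r}\'{\i}\v{c}kov\'a \cite{BP14}.

In this paper we show that neither bound is of the right order. For large $n$ we obtain
\[ 0.1615\,n^2 \leq \log_2 \Next(n) \leq 0.1667\,n^2. \]
We do not determine the exact constant. The bounds are nevertheless precise enough to show that non-exposedness is the rule in this class: almost all of its members lie in no exposed face of dimension less than $\delta n^2$, where $\delta > 0$ is an absolute constant. For the number $\Nirr(n)$ of irreducible copositive members of ${\cal E}^n$ we find the exact constant $\frac18\log_2 3$. The precise statements are in Theorem \ref{main}.

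Our upper bounds follow the plan of \cite{BP14}, which is to fix an approximate shape and a small set of exceptions, and then to count independent sets in an auxiliary graph. In the presence of vanishing entries these sets need not be maximal, so the bounds of Moon and Moser \cite{MM65} and of Hujter and Tuza \cite{HT93} do not apply. Section \ref{sec:sets} provides a substitute. Our constructions develop the folklore construction described in \cite{BP14}.

We assume $n \geq 2$ throughout, and write $e^i$ for the basis vectors of $\mathbb R^n$. We shall use the following known facts.

\begin{theorem} \label{known}
Let $\Sigma \in {\cal E}^n$ and $A \in {\cal C}^n$.
\begin{itemize}
\item[(a)] \cite[Theorem 3.2]{HP73} $\Sigma$ is copositive if and only if there are no distinct $i,j,k$ with $\Sigma_{ij} = \Sigma_{jk} = -1$ and $\Sigma_{ik} \leq 0$.
\item[(b)] \cite{Hildebrand17} If $\Sigma$ is copositive, then its minimal zeros are the positive multiples of the vectors $e^i + e^j$ with $\Sigma_{ij} = -1$. If $A$ is extremal, then all its minimal zero supports have cardinality two if and only if $DAD \in {\cal E}^n$ for a positive definite diagonal matrix $D$.
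\item[(c)] \cite[Theorem 17]{DH16} $A$ is extremal if and only if the symmetric matrices $X$ with $(Xu)_k = 0$ whenever $u$ is a minimal zero of $A$ and $(Au)_k = 0$ form a one-dimensional space.
\item[(d)] \cite[Corollary 4.2]{Hildebrand14} $A$ is irreducible if and only if for all $i,k$ it has a minimal zero $u$ with $(Au)_i = (Au)_k = 0$ and $u_i + u_k > 0$. \qed
\end{itemize}
\end{theorem}

\section{A bound on independent sets} \label{sec:sets}

A \emph{system} is a finite simple graph $\Gamma$, with vertices labelled \emph{heavy} or \emph{light} and edges coloured \emph{red} or \emph{blue}, such that
\begin{itemize}
\item[(S1)] both ends of a red edge are heavy, and no two light vertices are adjacent;
\item[(S2)] no triangle contains a light vertex or two red edges.
\end{itemize}
Heavy vertices have weight 2 and light vertices have weight 1. We write $\omega$ for total weight. A red (blue) neighbour is a neighbour along a red (blue) edge.

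A vertex set $S$ is \emph{admissible} if it is independent and contains every light vertex which has no neighbour in $S$. Let $Z(S)$ be the set of heavy vertices which are not in $S$ and have no red neighbour in $S$. A \emph{witness} of $v \in Z(S)$ is a blue neighbour of $v$ in $S$ or a red neighbour of $v$ in $Z(S)$. An admissible set $S$ is of
\begin{itemize}
\item \emph{type 1} if every vertex of $Z(S)$ has a witness;
\item \emph{type 2} if every component of the red graph induced on $Z(S)$ contains a cycle or a vertex with a blue neighbour in $S$;
\item \emph{type 3} if every vertex of $Z(S)$ has at least two witnesses.
\end{itemize}
Sets of type 2 or 3 are also of type 1. The three types will correspond to irreducible, extremal and exposed matrices.

A \emph{case} is a pair $(I,O)$ of disjoint vertex sets such that $O$ contains all neighbours of $I$. A set $S$ \emph{belongs} to this case if $I \subset S$ and $O \cap S = \emptyset$. A vertex of $O$ is \emph{residual} if it has a red neighbour outside $I \cup O$ and none in $I$. The \emph{loss} of the case is $\omega(I \cup O)$ minus the number of residual vertices.

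Thus every vertex of $I \cup O$ contributes at least 1 to the loss. A heavy vertex of $I \cup O$ contributes 2 if it is in $I$, or has a red neighbour in $I$, or has all its red neighbours in $I \cup O$.

\begin{lemma} \label{restrict}
For every case of loss $\ell$ there is a system $\Gamma'$ of weight $\omega(\Gamma) - \ell$ such that, for $t = 1,2,3$, the sets of type $t$ belonging to the case inject into the sets of type $t$ of $\Gamma'$.
\end{lemma}

\begin{proof}
Delete $I \cup O$. For each residual vertex $o$ add a light vertex $o'$, joined in blue to the red neighbours of $o$ outside $I \cup O$. These neighbours are heavy and, by (S2), pairwise non-adjacent. Hence the result $\Gamma'$ is a system, and it has the required weight.

Map $S$ to $S' = (S \setminus I) \cup \{ o' \mid o \mbox{ residual},\ o \in Z(S) \}$. This map is injective. No remaining vertex is adjacent to $I$, and a residual vertex $o$ lies in $Z(S)$ exactly when $o'$ has no neighbour in $S \setminus I$. So $S'$ is admissible and $Z(S') = Z(S) \setminus O$.

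A witness of $v \in Z(S')$ with respect to $S$ either survives, or is a residual vertex $o$ and is replaced by the witness $o'$. This settles types 1 and 3. A red component of $Z(S')$ is either a whole red component of $Z(S)$, or is joined by a red edge to a vertex $o \in Z(S) \cap O$. In the latter situation it has the blue neighbour $o' \in S'$. This settles type 2.
\end{proof}

We now bound the number of sets of each type by a weighted branching argument of the kind described in \cite{FGK09}. If all vertices are heavy and all edges are red, the sets of type 1 are known in argumentation theory as complete extensions, and in that situation the bound for $t = 1$ is contained in \cite{Ulbricht21}.

\begin{lemma} \label{count}
Let $r_1 = 3^{-1/4}$, $r_2 = 2^{-1/3}$, $r_3 = 4/5$. A system $\Gamma$ has at most $r_t^{-\omega(\Gamma)}$ sets of type $t$.
\end{lemma}

\begin{proof}
Fix $t$ and let $\Gamma$ be a counterexample of least weight. Call a vector $(\ell_1,\dots,\ell_m)$ of positive integers \emph{good} if $\sum_j r_t^{\ell_j} \leq 1$. By Lemma \ref{restrict}, the sets of type $t$ cannot be covered by cases whose losses are at least the entries of a good vector. We exclude one configuration after another by exhibiting such a cover.

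We describe a case by naming vertices inside and outside $S$, and tacitly add the neighbours of the former to $O$. Cases to which no set of type $t$ belongs are called empty and may be dropped. Goodness can be checked from the following upper bounds on $r_t^\ell$.
\begin{center}\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|cccccccccccc}
$\ell$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12 \\ \hline
$t=1$ & .760 & .578 & .439 & 1/3 & .254 & .193 \\
$t=2$ & .794 & .630 & .500 & .397 & .315 & .250 & .199 & .158 & .125 & .100 & .079 & .063 \\
$t=3$ & .800 & .640 & .512 & .410 & .328 & .263 & .210 & .168 & .135 & .108
\end{tabular}
\end{center}

The system $\Gamma$ is not empty. It has no isolated vertex, since such a vertex would lie in every $S$. Hence it has a heavy vertex. Write $a(v)$ and $b(v)$ for the red and blue degrees of a heavy vertex $v$, and call $v$ a \emph{single} if $a(v) = 0$. A \emph{red component} of $\Gamma$ is a component of the red graph on the heavy vertices. Three covers will be used repeatedly.

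\begin{itemize}
\item[(V)] For a heavy vertex $v$, the cases $v \in S$ and $v \notin S$ give $(2+2a(v)+b(v),1)$. For a single they give $(2+b(v),2)$.
\item[(E)] Let a red component be an edge $vv'$, with $d = b(v) \geq d' = b(v')$. The cases $v \in S$; $v' \in S$; $v,v' \notin S$ give $(4+d,4+d',4)$.
\item[(P)] Let a red component be a path $v_1 \dots v_k$ with $k \geq 3$, and let $d = b(v_1)$. Consider the cases
\[ \mbox{A: } v_1 \in S; \quad \mbox{B: } v_2 \in S; \quad \mbox{C: } v_1 \notin S,\ v_3 \in S; \quad \mbox{D: } v_1,v_2,v_3 \notin S. \]
They give $(4+d,6,6,6)$ if $k = 3$, and $(4+d,6,8,5)$ if $k \geq 4$. In C and D we have $v_1 \in Z(S)$, and in C all witnesses of $v_1$ are blue neighbours. By (S2) these differ from $v_3$, so each blue neighbour of $v_1$ known to lie in $S$ adds at least 1 to the loss of C or D.
\end{itemize}

\emph{Type 1.} Since $(6,1)$ is good, (V) gives $a(v) \leq 1$ for all heavy $v$. Since $(4,4,4)$ is good, (E) shows that all heavy vertices are singles. Since $(4,2)$ is good, a single has just one neighbour. One of these two vertices lies in $S$, which gives the good vector $(3,3)$, a contradiction.

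\medskip

\emph{Type 3.} Since $(8,1)$ and $(5,2)$ are good, we have $2a(v)+b(v) \leq 5$ for all heavy $v$, and $b(v) \leq 2$ for singles. A single with one neighbour lies in every $S$. If a single has two neighbours, then $S$ contains it or both of them, which gives $(4,4)$. So every red component is an edge, a longer path, or a cycle of length at least 4.

For an edge use (E). In the third case $v'$ needs a blue neighbour in $S$. We obtain $(4,4)$ if $d' = 0$, $(5,5,5)$ if $d' = 1$, and $(6,6,4)$ if $d' \geq 2$.

For a longer path use (P). If $d = 0$, then C and D are empty, giving $(4,6)$. If $d = 1$, then C is empty and in D the blue neighbour of $v_1$ is in $S$, giving $(5,6,6)$. If $d = 2$, then in C both blue neighbours are in $S$, giving $(6,6,8,6)$ or $(6,6,10,5)$. If $d = 3$, replace C and D by the case $v_1,v_2 \notin S$ to obtain $(7,6,3)$.

Let finally $v_1,v_2,v_3,v_4$ be consecutive vertices of a red cycle. Suppose they can be chosen with $b(v_2) = 0$. Distinguish which of $v_2,v_1,v_3$, in this order, is the first to lie in $S$. If none does, then $v_2 \in Z(S)$, hence $v_1,v_3 \in Z(S)$, and the red neighbours of $v_1,v_3$ are outside $S$. This gives $(6,6,7,7)$. Otherwise every vertex of the cycle has a blue neighbour, which by (S2) is not at distance two from it along the cycle. Distinguishing which of $v_2,v_1,v_3,v_4$, if any, is the first to lie in $S$ gives $(7,7,8,9,6)$. All these vectors are good, a contradiction.

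\medskip

\emph{Type 2.} We proceed in five steps.

\emph{Step 1: degrees.} Since $(7,1)$ and $(5,2)$ are good, we have $2a(v)+b(v) \leq 4$ for all heavy $v$, and $b(v) \leq 2$ for singles. A single with one neighbour gives $(3,3)$ as before, so singles have exactly two neighbours. If a light vertex has only one neighbour $v$, then it lies in $S$ whenever $v$ does not, and (V) improves to $(4,3)$ or $(5,2)$. So light vertices have degree at least 2.

\emph{Step 2: cycles and paths.} A red cycle meets no blue edge. If one of its vertices is in $Z(S)$, then all of them are, and we obtain $(6,6,7,7)$ as for type 3.

For a red path with $k \geq 3$ use (P). If $d = 0$, then C is empty and we obtain $(4,6,5)$. So both ends of the path have blue neighbours. If $d = 1$, then in C the blue neighbour of $v_1$ is in $S$. For $k = 3$ a blue neighbour of $v_3$ also adds to the loss of C, and we obtain $(6,6,7,6)$ if $d = 2$, and $(5,6,8,6)$ if $d = 1$. For $k \geq 4$ and $d = 2$ we have $(6,6,8,5)$.

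Let $k \geq 4$ and $d = 1$. If $v_1v_4$ is a blue edge, then C is empty and we have $(5,6,5)$. Otherwise split D according to whether $v_4 \in S$. This gives $(5,6,9,9,8)$ for $k = 4$, and $(5,6,9,10,7)$ for $k \geq 5$. Hence every red component is a single or an edge.

\emph{Step 3: edges.} If $d + d' \geq 3$ in (E), we have $(6,5,4)$. If $d + d' = 0$, the third case is empty. If $d + d' = 1$, then in the third case the blue neighbour of $v$ is in $S$. It is heavy, or it is light and has a further neighbour, which is not $v'$ by (S2). This gives $(5,4,6)$. So $(d,d')$ equals $(1,1)$ or $(2,0)$, and we call the edge \emph{balanced} or \emph{unbalanced} accordingly. Exactly two blue edges now leave every red component.

If a heavy vertex $v$ is adjacent to a single, then the single contributes 2 to the case $v \in S$. According as $v$ is a single, lies on a balanced edge, or lies on an unbalanced edge, we obtain $(5,2)$, $(6,5,4)$, or $(7,1)$. So singles have only light neighbours.

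\emph{Step 4: light vertices of degree 2.} Let $p$ be such a vertex. Its neighbours $v,z$ are non-adjacent. Consider the cases $p \in S$; $v \in S$; $v \notin S$, $z \in S$. They give $(5,4,6)$ if $v$ and $z$ are singles, and $(4,4,7)$ if only $v$ is. They give $(3,6,6)$ if neither is a single and $v$ lies on an unbalanced edge.

Up to symmetry, it remains to treat the situation where $v$ and $z$ both lie on balanced edges. Apply (E) to the edge $vv'$, and let $u$ be the blue neighbour of $v'$. Then $u \neq p$ by (S2), and $u \neq z$ because $p$ is the only blue neighbour of $z$. In the third case either $p \in S$, or $z,u \in S$. This gives $(5,5,6,10)$. So light vertices have degree at least 3.

\emph{Step 5: the remaining components.} Let $K$ be a red component, and let $u_1,u_2$ be the outer ends of the two blue edges leaving it. Use (V) if $K$ is a single and (E) otherwise. In the last case of the cover $K \cap S = \emptyset$, so $u_1$ or $u_2$ lies in $S$. If $u_1 = u_2$, then $K$ is balanced and we obtain $(5,5,5)$. Otherwise split the last case into $u_1 \in S$ and $u_1 \notin S$, $u_2 \in S$.

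The condition $u_i \in S$ adds at least 4 to the loss if $u_i$ is heavy, because then $u_i$ lies on a red edge by Step 3. If $u_i$ is light, it adds at least the degree of $u_i$, because $u_i$ has only one neighbour in $K$. Number the vertices so that $u_2$ is heavy or both are light. Then the two subcases add at least 3 and 4, respectively. We obtain $(4,5,6)$ for a single and $(5,5,7,8)$ for a balanced edge.

Hence all red components are unbalanced edges. Now $u_1,u_2$ have a common neighbour, so they are non-adjacent if one of them is light. If, after renumbering, $u_1$ is heavy or has degree at least 4, then both subcases add at least 4, giving $(6,4,8,8)$. Otherwise both vertices are light of degree 3. Let $z_1,z_2$ be the neighbours of $u_1$ outside $K$, and split the last case into
\[ u_1 \in S; \qquad u_2,z_1 \in S; \qquad z_1 \notin S,\ u_2,z_2 \in S. \]
Each $z_i$ has one red and two blue neighbours, all outside $K$. We obtain the good vector $(6,4,7,11,12)$, which is the final contradiction.
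\end{proof}

\section{Main result}

By a \emph{pair} $ik$ we mean a set of two distinct indices. For a copositive $\Sigma \in {\cal E}^n$, let $G(\Sigma)$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs with entry $-1$. A pair with entry $0$ is a \emph{null pair}. Let $H(\Sigma)$ be the graph on the null pairs in which $ik$ and $jk$ are adjacent if $\Sigma_{ij} = -1$. We first express irreducibility and extremality by these graphs. The second assertion below is a form of the criterion of \cite{HP73}, and its proof is the argument of \cite{Hildebrand17}.

\begin{lemma} \label{criteria}
A copositive $\Sigma \in {\cal E}^n$ is irreducible if and only if neither $G(\Sigma)$ nor $H(\Sigma)$ has an isolated vertex and the indices of every pair with entry $1$ have a common neighbour in $G(\Sigma)$. It is extremal if and only if, in addition, $G(\Sigma)$ is connected and every component of $H(\Sigma)$ contains an odd cycle.
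\end{lemma}

\begin{proof}
By Theorem \ref{known}(b), the equations in Theorem \ref{known}(c) read
\[ X_{ik} + X_{jk} = 0 \qquad \mbox{whenever } \Sigma_{ij} = -1 \mbox{ and } \Sigma_{ik} + \Sigma_{jk} = 0. \]
By Theorem \ref{known}(d), $\Sigma$ is irreducible exactly when every unknown occurs in some equation. This is the first assertion. An unknown which does not occur yields a solution not proportional to $\Sigma$, so extremality implies irreducibility.

Let $\Sigma$ be irreducible. Each equation links two null pairs or two positions at which $\Sigma$ is non-zero. Every position of the second kind is linked to the diagonal in at most two steps, and these positions contribute one free parameter for each component of $G(\Sigma)$. The null pairs contribute one free parameter for each bipartite component of $H(\Sigma)$. The second assertion follows.
\end{proof}

For a triangle-free graph $G$ let $\Sigma(G) \in {\cal E}^n$ have entry $-1$ at the edges, $1$ at the pairs at distance two, and $0$ at the remaining pairs. This matrix is copositive by Theorem \ref{known}(a). By Lemma \ref{criteria}, every irreducible member of ${\cal E}^n$ has this form, and so is determined by its negative entries.

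Call a pair \emph{covered} if it is contained in the support of some zero of $\Sigma$.

\begin{lemma} \label{covered}
Let $\Sigma \in {\cal E}^n$ be copositive and irreducible. Every uncovered pair is a null pair, and every covered null pair has degree at least two in $H(\Sigma)$. The dimension of an exposed face of ${\cal C}^n$ containing $\Sigma$ is larger than the number of uncovered pairs.
\end{lemma}

\begin{proof}
An edge $ik$ of $G(\Sigma)$ is covered by the zero $e^i + e^k$, and a pair $ik$ with common neighbour $j$ by the zero $e^i + 2e^j + e^k$. So uncovered pairs are null.

Let a null pair $ik$ lie in the support of a zero $u$. The principal submatrix of $\Sigma$ on $\Supp u$ is positive semi-definite, and $(\Sigma u)_i = 0$ \cite[Lemmas 2.4 and 2.5]{DDGH13}. Hence $\Sigma_{ij} = -1$ for some $j \in \Supp u$. Then $e^i + e^j$ is in the kernel of the submatrix, so $\Sigma_{jk} = 0$ and $jk$ is a neighbour of $ik$ not containing $i$. By symmetry there is also a neighbour containing $i$.

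The dual cone of ${\cal C}^n$ consists of the finite sums $\sum_l u^l(u^l)^T$ with $u^l \in \mathbb R_+^n$. So an exposed face containing $\Sigma$ is cut out by equations $(u^l)^TAu^l = 0$ in which the $u^l$ are zeros of $\Sigma$. Besides $\Sigma$ it then contains $e^i(e^k)^T + e^k(e^i)^T$ for every uncovered pair $ik$, and these matrices are linearly independent.
\end{proof}

We treat the lower and the upper bounds separately, beginning with the former.

\begin{lemma} \label{lower}
We have $\Nirr(n) \geq 3^{n^2/8-O(n)}$ and $\Next(n) \geq 6^{n^2/16-O(n)}$.
\end{lemma}

\begin{proof}
Take $m = \lfloor n/4 \rfloor$ disjoint edges $x_sy_s$ and a set $B$ of $n - 2m$ further vertices. For each $b \in B$ and each $s$, join $b$ to $x_s$, to $y_s$, or to neither, uniformly and independently at random. The resulting graph $G$ is triangle-free. With probability $1 - o(1)$ any two vertices of $B$ have a common neighbour, and so do any two ends of different edges $x_sy_s$. Indeed, each of these $O(n^2)$ requirements fails with probability at most $(8/9)^{\min(m,|B|)}$. The null pairs of $\Sigma(G)$ are then the pairs $bx_s$, $by_s$ with $b$ joined to neither $x_s$ nor $y_s$. These two pairs are adjacent in $H(\Sigma(G))$. By Lemma \ref{criteria} we obtain $(1-o(1))3^{m|B|}$ irreducible matrices.

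For the second bound let $m = \lfloor n/8 \rfloor$. Take a cycle $c_0c_1 \dots c_6$, and for $s = 1,\dots,m$ a \emph{block} $\{x_s,y_s,x'_s,y'_s\}$ with the edges
\[ c_0x_s, \quad x_sy_s, \quad c_3x'_s, \quad x'_sy'_s. \]
Let $B$ consist of the remaining $n - 7 - 4m$ vertices. For each $b \in B$ and each $s$, join $b$ to a non-empty subset of $\{x_s,x'_s\}$ or to a non-empty subset of $\{y_s,y'_s\}$, choosing among these six possibilities uniformly and independently. The resulting graph $G$ is connected and triangle-free. By the same estimate as above, with probability $1 - o(1)$
\begin{itemize}
\item any two vertices of $B$ have a common neighbour;
\item so do any two vertices of different blocks, as well as $x_s,x'_s$ and $y_s,y'_s$;
\item every $b \in B$ is adjacent to some $x_s$ and to some $y_{s'}$.
\end{itemize}
Assume these properties, and write $\sim$ for adjacency in $H = H(\Sigma(G))$. The null pairs inside the cycle are the seven pairs $c_jc_{j+3}$, with indices modulo 7, and they form a 7-cycle in $H$. We show that its component $K$ contains all other null pairs.

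The pair $x_sc_j$ is null exactly for $2 \leq j \leq 5$, and $y_sc_j$ exactly for $1 \leq j \leq 6$. For fixed $s$ each of these families is a path in $H$, and $y_sc_3 \sim x_sc_3 \sim c_0c_3$. So these pairs lie in $K$, and by symmetry so do the null pairs $x'_sc_j$ and $y'_sc_j$. If $bc_j$ is null for $b \in B$, then $j \neq 0$ and $bc_j \sim y_{s'}c_j$ by the third property.

The only null pairs of two block vertices are $x_sy'_s$ and $x'_sy_s$. They lie in $K$ because $x_sy'_s \sim c_0y'_s$ and $x'_sy_s \sim c_3y_s$.

It remains to consider a vertex $b \in B$ and a block. If $b$ has two neighbours in the block, then it forms no null pair with the block. If its only neighbour there is $x_s$ or $y_s$, then the null pairs are $bx'_s$ and $by'_s$, and we have
\[ bx'_s \sim by'_s \sim x_sy'_s \qquad \mbox{or} \qquad by'_s \sim bx'_s \sim y_sx'_s, \]
respectively. The neighbours $x'_s$ and $y'_s$ are treated symmetrically.

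Thus $H$ is connected and contains an odd cycle. By Lemma \ref{criteria} we obtain $(1-o(1))6^{m|B|}$ extremal matrices, and $m|B| = n^2/16 - O(n)$.
\end{proof}

For the upper bounds we first approximate a matrix from below by one of a small number of copositive matrices.

\begin{lemma} \label{template}
For every $\varepsilon > 0$ there is $M$ such that for all large $n$ there is a set ${\cal T} \subset {\cal E}^n \cap {\cal C}^n$ of at most $M^n$ matrices with the following property. For every $\Sigma \in {\cal E}^n \cap {\cal C}^n$ there is $T \in {\cal T}$ such that $\Sigma_{ij} < T_{ij}$ holds for at most $\varepsilon n^2$ pairs.
\end{lemma}

\begin{proof}
Let $\eta = \min(\varepsilon,1)/7$, and view $\Sigma$ as a colouring of the pairs with three colours. By the many-colour form of Szemer\'edi's regularity lemma \cite{KS96}, the indices can be split into $m$ classes, of sizes differing by at most one, such that all but at most $\eta m^2$ pairs of classes are $\eta$-regular in every colour. Here $1/\eta \leq m \leq m_0$, and $m_0$ depends only on $\eta$.

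Between two classes forming a regular pair, let $T$ equal the smallest colour which has density at least $2\eta$ there. Let all other entries of $T$ equal 1. There are at most $m_0^n3^{m_0^2}$ possible matrices $T$. A pair with $\Sigma_{ij} < T_{ij}$ lies inside a class, or in an irregular pair of classes, or has a colour of density less than $2\eta$ in its pair of classes. There are at most $\eta n^2 + 4\eta n^2 + 2\eta n^2 \leq \varepsilon n^2$ such pairs.

Suppose that $T_{ij} = T_{jk} = -1$ and $T_{ik} \leq 0$. Then $i,j,k$ lie in three distinct, pairwise regular classes, between which the respective colours have density at least $2\eta$. By the triangle counting lemma $\Sigma$ has a triangle with the same colours, contrary to Theorem \ref{known}(a). Hence $T$ is copositive.
\end{proof}

The next lemma connects the matrices with the systems of Section \ref{sec:sets}.

\begin{lemma} \label{encode}
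Let $T \in {\cal E}^n \cap {\cal C}^n$, and let $Q$ be a set of pairs. Let ${\cal F}$ be a non-empty set of irreducible copositive members of ${\cal E}^n$ which agree with each other on $Q$ and satisfy $\Sigma_{ij} \geq T_{ij}$ for all pairs $ij \notin Q$. Then there are a system $\Gamma$ with $\omega(\Gamma) \leq n^2/2$ and an injective map $\Sigma \mapsto S_\Sigma$ from ${\cal F}$ to its sets of type 1. If $\Sigma$ is extremal, then $S_\Sigma$ is of type 2. If $Q$ contains all uncovered pairs of $\Sigma$, then $S_\Sigma$ is of type 3.
\end{lemma}

\begin{proof}
For $ij \in Q$ let $\sigma_{ij}$ be the common entry of the members of ${\cal F}$. The vertices of $\Gamma$ are the pairs $ik \notin Q$ with $T_{ik} \leq 0$. Such a pair is heavy if some member of ${\cal F}$ has entry $-1$ there, and light otherwise. Two vertices $ik,jk$ with $ij \in Q$ are joined
\begin{itemize}
\item in red if $\sigma_{ij} = -1$ and both are heavy;
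\item in blue if $\sigma_{ij} = -1$ and exactly one is heavy, or if $\sigma_{ij} = 0$ and both are heavy.
\end{itemize}
There are no other edges, so (S1) holds. Since the vertices lie outside $Q$, a triangle of $\Gamma$ has the form $ik,jk,lk$ with $\sigma_{ij},\sigma_{jl},\sigma_{il} \leq 0$. By Theorem \ref{known}(a) at most one of these values is $-1$, which proves (S2). Heavy pairs have $T_{ik} = -1$, so copositivity of $T$ at the all-ones vector ${\bf 1}$ yields
\[ \omega(\Gamma) \leq \sum_{i<k} (1 - T_{ik}) = \frac{n^2 - {\bf 1}^TT{\bf 1}}{2} \leq \frac{n^2}{2}. \]

For $\Sigma \in {\cal F}$ let $S = S_\Sigma$ consist of the heavy vertices at which $\Sigma$ equals $-1$, together with the light vertices adjacent to none of these. By Theorem \ref{known}(a) the set $S$ is independent, and hence admissible. Together with $\sigma$ it determines the negative entries of $\Sigma$, so the map is injective. We shall use the following observation.
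\begin{itemize}
\item[$(*)$] If $ik$ is heavy, and $\Sigma_{ij},\Sigma_{jk}$ are nonpositive and not both zero, then exactly one of $ij,jk$ lies in $Q$.
\end{itemize}
Indeed, if neither does, then $T$ violates Theorem \ref{known}(a) on $\{i,j,k\}$. If both do, then so does a member of ${\cal F}$ with entry $-1$ at $ik$.

Let $ik$ be heavy. If it has a red neighbour in $S$, then $\Sigma_{ik} = 1$. Conversely, if $\Sigma_{ik} = 1$, then $\Sigma_{ij} = \Sigma_{jk} = -1$ for some $j$ by Lemma \ref{criteria}. By $(*)$ one of $ij,jk$ is then a red neighbour of $ik$ in $S$. Therefore $Z(S)$ is the set of heavy null pairs of $\Sigma$.

Let now $ik \in Z(S)$, and let $jk$ be a neighbour of it in $H(\Sigma)$, so that $\Sigma_{ij} = -1$ and $\Sigma_{jk} = 0$. By $(*)$ there are three possibilities.
\begin{itemize}
\item $jk \in Q$. Then $ij$ is a blue neighbour of $ik$ in $S$.
\item $ij \in Q$ and $jk$ is light. Then $jk$ is a blue neighbour of $ik$. It lies in $S$, because a neighbour of $jk$ in $\Gamma$ with entry $-1$ would force $\Sigma_{jk} = 1$.
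\item $ij \in Q$ and $jk$ is heavy. Then $jk$ is a red neighbour of $ik$ in $Z(S)$.
\end{itemize}
Thus every neighbour of $ik$ in $H(\Sigma)$ yields a witness. Different neighbours involve different third indices $j$, and so yield different witnesses. The assertions on types 1 and 3 now follow from Lemmas \ref{criteria} and \ref{covered}.

Finally, let $\Sigma$ be extremal, and let $K$ be a red component of $Z(S)$ without a blue neighbour in $S$. Only the third possibility can occur at its vertices, so every edge of $H(\Sigma)$ meeting $K$ is a red edge inside $K$. Hence $K$ contains a component of $H(\Sigma)$, and by Lemma \ref{criteria} a cycle. So $S$ is of type 2.
\end{proof}

Combining the lemmas, we obtain our main result.

\begin{theorem} \label{main}
Consider the extremal elements of ${\cal C}^n$ whose minimal zero supports all have cardinality two, up to positive diagonal scaling.
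\begin{itemize}
\item[(i)] Their number satisfies $6^{n^2/16-O(n)} \leq \Next(n) \leq 2^{n^2/6+o(n^2)}$.
\item[(ii)] There is $\delta > 0$ such that for large $n$ all but a fraction of at most $2^{-\delta n^2}$ of them have more than $\delta n^2$ vanishing entries and lie in no exposed face of ${\cal C}^n$ of dimension at most $\delta n^2$.
\item[(iii)] The number of irreducible copositive matrices in ${\cal E}^n$ is $\Nirr(n) = 3^{n^2/8+o(n^2)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Diagonal scalings are automorphisms of ${\cal C}^n$ and preserve vanishing entries. By Theorem \ref{known}(b) we may therefore work with the unit diagonal representatives, which are the extremal members of ${\cal E}^n$. The lower bounds are given by Lemma \ref{lower}.

Fix $0 < \varepsilon < 1/4$ and let $n$ be large. To each irreducible $\Sigma \in {\cal E}^n$ assign a matrix $T$ from Lemma \ref{template}. Let $Q$ consist of the pairs with $\Sigma_{ij} < T_{ij}$, together with the uncovered pairs of $\Sigma$ if there are at most $\varepsilon n^2$ of them. Group the matrices according to $T$, $Q$, and their entries on $Q$. Since $|Q| \leq 2\varepsilon n^2$, the number of groups is at most
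\[ M^n \sum_{j \leq 2\varepsilon n^2} \binom{n^2}{j}3^j \leq M^n \left( \frac{3e}{2\varepsilon} \right)^{2\varepsilon n^2} \leq 2^{\varphi(\varepsilon)n^2}, \]
where $\varphi(\varepsilon) \to 0$ as $\varepsilon \to 0$. Applying Lemmas \ref{encode} and \ref{count} to each group, we get
\[ \Nirr(n) \leq 2^{\varphi(\varepsilon)n^2}\,3^{n^2/8}, \qquad \Next(n) \leq 2^{\varphi(\varepsilon)n^2}\,2^{n^2/6}. \]
As $\varepsilon$ is arbitrary, this proves (i) and (iii).

By the same lemmas with $t = 3$, at most $2^{\varphi(\varepsilon)n^2}(5/4)^{n^2/2}$ irreducible matrices have at most $\varepsilon n^2$ uncovered pairs. Since $(5/4)^8 = 5.96\ldots < 6$, we can fix $\varepsilon$ and $0 < \delta \leq \varepsilon$ such that this number is at most $2^{-2\delta n^2}6^{n^2/16}$. For large $n$ it is then at most $2^{-\delta n^2}\Next(n)$ by Lemma \ref{lower}. All other extremal matrices have more than $\delta n^2$ uncovered pairs, and (ii) follows from Lemma \ref{covered}.
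\end{proof}

The number in (iii) also counts the minimal zero support sets of arbitrary irreducible $A \in {\cal C}^n$ whose minimal zero supports have cardinality two. To see this, scale $A$ to unit diagonal, so that its minimal zeros are the multiples of the vectors $e^i + e^j$ with $A_{ij} = -1$. All entries are at least $-1$, and by Theorem \ref{known}(d) each is the negative of another, so they lie in $[-1,1]$. Replace the entries in $(-1,1)$ by zero. Since $A_{ij} = A_{jk} = -1$ forces $A_{ik} = 1$, the result is copositive by Theorem \ref{known}(a). It has the same minimal zeros as $A$, and it is irreducible because the relations $A_{ik} + A_{jk} = 0$ are preserved.

The exact exponent in (i) remains open, and we conjecture that $\Next(n) = 6^{n^2/16+o(n^2)}$. The constant $r_2$ in Lemma \ref{count} cannot be improved, since a heavy vertex joined to a light one has weight 3 and two sets of type 2. A proof of the conjecture along the present lines would therefore have to use further properties of the systems arising in Lemma \ref{encode}.

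\end{document}
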